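# One Ratio per State: Infinite-Horizon Importance Weights in Closed Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a target policy's long-run reward from data logged by a known behavior policy. Two importance weights are in use. The product of action ratios along the trajectory is known, but degenerates as the horizon grows. The ratio of stationary distributions is stable, but has to be learned. We show that a weight can be both known and stable: multiply one action ratio per state, taken from the most recent visit. This product is bounded, and its conditional mean is exactly the stationary ratio, up to normalization. We use it to find the worst-case price of off-policy data for any given pair of policies. In particular, we determine exactly how many logged episodes are needed to produce one target episode, at every discount factor, and we prove matching upper and lower bounds on the minimax error.

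## 1 Introduction

Off-policy estimation asks how well a policy would perform, given data collected under another. Importance sampling (IS) needs no model of the environment, because the transition probabilities cancel from the likelihood ratio of a trajectory. That ratio, however, has one factor per time step, and its variance can grow exponentially.

Liu, Li, Tang and Zhou [1] named this the curse of horizon and proposed weighting by the ratio of stationary distributions. Their weight does not grow with time, but the transition probabilities no longer cancel, so it must be estimated. A large literature now deals with that estimation problem.

In this work, we ask whether the cancellation has to be given up. *Is there a bounded infinite-horizon importance weight that can be written down from the two policies and a finite record of the past?*

There is. Remember the action last taken at each state, and multiply the ratios of these actions. When a state is revisited, its old factor is overwritten. The last exits from the states form a spanning tree, and the stationary law of this tree is classically known to be a product over its edges [2, 3, 4]. The transition probabilities therefore cancel from the likelihood ratio of the tree, except in a constant that self-normalization removes.

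The product over time thus becomes a product over the states where the policies differ, and we show that this product is the true worst-case cost. Let $K$ be the ratio of its largest to its smallest possible value. The minimax mean squared error (MSE) from $n$ episodes, in the worst case over environments and discount factors, is of order $\min\{1,K/n\}$, with universal constants. Being told the stationary ratio does not improve this order. If the target omits a logged action at $j$ states, the error grows as the $j$-th power of the horizon. Liu et al. asked which conditions make long-horizon estimation tractable. These results answer that question for conditions on the two policies alone.

## 2 Background

**Problem Definition.** Consider a finite Markov decision process (MDP) with $S$ states and transition probabilities $T(s'|s,a)$. The reward $r_t\in[0,1]$ is drawn independently given $(s_t,a_t)$. A policy $\mu$ induces a transition matrix $T_\mu$ on states. We want to estimate
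$$R_\pi=\sum_{s,a}d_\pi(s)\,\pi(a|s)\,\mathbb E[r|s,a].$$

In the *average reward* case, $d_\pi$ is the stationary distribution of $T_\pi$. The data are $n$ steps of one trajectory of the behavior policy $\pi_0$.

In the *discounted* case, $0<\gamma<1$, an episode starts from an unknown distribution $d_0$ and ends after each step with probability $1-\gamma$. The normalized discounted visitation distribution $d_\pi$ is the law of the last state of a target episode, and $R_\pi$ is the mean of its last reward. The data are $n$ independent episodes of $\pi_0$.

**Importance Sampling.** Both policies are known. We assume that $\pi(a|s)=0$ whenever $\pi_0(a|s)=0$, and we discard such actions. Write
$$\beta(a|s)=\frac{\pi(a|s)}{\pi_0(a|s)},\qquad \beta_s^+=\max_a\beta(a|s),\qquad \beta_s^-=\min_a\beta(a|s).$$
Step-wise IS [5] weights $r_t$ by $\prod_{i\le t}\beta(a_i|s_i)$. The estimator of [1] uses $w(s_t)\beta(a_t|s_t)$, where $w=d_\pi/d_{\pi_0}$ is unknown.

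**Spanning Trees.** An *edge* from $v$ to $v'$ is a triple $e=(v,a,v')$ with $T(v'|v,a)>0$. Put $p_\mu(e)=\mu(a|v)T(v'|v,a)$, so that $p_\pi=\beta\,p_{\pi_0}$. A *tree rooted at $s$* consists of one edge out of every $v\ne s$, with no cycle. For edge weights $p$, let
$$Z(s;p)=\sum_{F\text{ rooted at }s}\ \prod_{e\in F}p(e),\qquad Z_\mu(s)=Z(s;p_\mu),\qquad Z_\mu=\sum_sZ_\mu(s).$$
We use two classical facts.

- *Markov chain tree theorem* [2]. If $T_\mu$ has a unique stationary distribution, then $Z_\mu>0$ and that distribution is $Z_\mu(\cdot)/Z_\mu$.
- *Matrix-tree theorem* [6]. $Z(s;p)$ is the determinant of the weighted Laplacian with row and column $s$ deleted. For $p=p_\mu$, the Laplacian is $I-T_\mu$.

**A Product over States.** Let $D\neq\emptyset$ be the set of *decision states*, those at which the two policies differ. Define
$$K=\prod_{v\in D}\frac{\beta_v^+}{\beta_v^-},\qquad 
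K_\gamma=\prod_{v\in D}\left(\beta_v^+\,\max_{B}\frac{1-\gamma+\gamma\,\pi_0(B|v)}{1-\gamma+\gamma\,\pi(B|v)}\right),\tag{1}$$
where $B$ ranges over sets of actions. The constant $K_\gamma$ is finite, and it increases to $K\in(1,\infty]$ as $\gamma\uparrow1$.

In worst-case statements, we fix $D$ and the two policies on $D$. An *environment* is then any finite MDP whose state space contains $D$, with the policies agreeing elsewhere. It may have arbitrarily many other states.

As an illustration, take the circle of [1] with $S$ states. The behavior policy steps clockwise with probability $\rho$, and the target does so with probability $1-\rho$. With $C=(1-\rho)/\rho$, the trajectory weight after $t$ steps is $C^{2J-t}$, where $J$ counts the clockwise steps. We will see that it can be replaced by $C^{2J'-S}$, where $J'$ counts the *states* most recently left clockwise. The replacement uses no symmetry, and it stays valid when the circle is changed to any other irreducible environment.

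## 3 Off-Policy Estimation via Last-Exit Weights

Let $A_t(v)$ be the action taken at the most recent visit to $v$, up to and including time $t$. The *last-exit weight* and its estimator are
$$W_t=\prod_{v\in D}\beta(A_t(v)|v),\qquad \hat R=\frac{\sum_{t<n}W_tr_t}{\sum_{t<n}W_t}.\tag{2}$$
A state not yet visited contributes the factor $1$, and $0/0=0$. Each step changes at most one factor. The estimator has no tuning parameter and never needs to distinguish the states outside $D$. All proofs are in the appendix.

### 3.1 Average Reward Case

In the average reward case we always assume that $T_{\pi_0}$ is irreducible and that $T_\pi$ has a unique stationary distribution.

**Theorem 1.** *For the stationary behavior process, indexed by all integers, $c:=\mathbb E[W_0]$ is positive and*
$$\mathbb E[W_0\mid s_0=s,\ a_0=a]=c\,w(s)\,\beta(a|s).\tag{3}$$
*Consequently, $R_\pi=\mathbb E[W_0r_0]/\mathbb E[W_0]$.*

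The stationary ratio is therefore the Rao–Blackwellization of a weight that is bounded and known up to scale. Discarding the older factors introduces no bias in (3), however slowly either chain mixes.

For finite samples, let the *cover time* $\tau$ be the largest expected number of steps, over initial states, until the behavior policy has acted at every state of $D$.

**Theorem 2.** *Let $\kappa=c^{-1}\prod_{v\in D}\beta_v^+$, so that $\kappa\le K$. For every initial state and every $n$,*
$$\mathbb E(\hat R-R_\pi)^2\le 90\,\kappa\tau/n .$$
*If the sums in (2) run instead over $n$ independent stationary copies of $(W_0,r_0)$, the MSE is at most $4\kappa/n$.*

The second bound contains no time scale at all. It applies when each of $n$ users reports only a current reward and the last action taken at each decision state. Such data contain no transitions from which to fit a model or a ratio, yet they identify $R_\pi$.

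### 3.2 Discounted Reward Case

With discounting, the cover time can be removed as well. We use the last-exit weight to analyze a one-pass version of per-state rejection sampling [7].

*Mark* each logged step $(s,a)$ independently with probability $\beta(a|s)/\beta_s^+$. Place a cursor at the initial state of the first episode, and read the log in order. Whenever a marked step is taken at the cursor's state, copy it to the output. If that step ended its episode, stop. Otherwise move the cursor to the step's next state. We call this procedure a *replay*, and write $L$ for the number of logged episodes it reads.

The cursor can be left behind only at a state whose last exit was unmarked. Given the log, the probability that all last exits are marked is a rescaled last-exit weight. This observation gives the following bound.

**Theorem 3.** *In every environment, the output of a replay has exactly the law of an episode of $\pi$, and $\mathbb E[L]\le K_\gamma$. In particular, its last reward is an unbiased estimate of $R_\pi$ with values in $[0,1]$.*

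For example, suppose the policies differ at ten states, where $\pi_0=(0.5,0.5)$ and $\pi=(0.6,0.4)$. Then $K=1.5^{10}<58$. Fewer than 58 logged episodes suffice on average for an exact target episode, whatever the environment and the horizon.

A replay may wait a long time at a rarely visited state. Abandoning slow replays gives a guarantee for a fixed sample size.

**Corollary 4.** *There is an estimator from $n$ episodes whose MSE is at most $3K_\gamma/n$ in every environment.*

### 3.3 Further Theoretical Analysis

We first show that the constant in Theorem 3 cannot be improved by any method.

**Theorem 5.** *Fix the two policies and $\gamma\in(0,1)$. Suppose a procedure reads episodes until a stopping time $L$ and, in every environment, returns an unbiased estimate of $R_\pi$ with values in $[0,1]$. Then the supremum of $\mathbb E[L]$ over environments is at least $K_\gamma$.*

So one target episode costs exactly $K_\gamma$ behavior episodes in the worst case.

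We next allow biased estimators. Let $\mathcal M^{\rm avg}_n(\tau)$ be the minimax MSE over average reward environments with cover time at most $\tau$. Let $\mathcal M_n(\gamma)$ be the minimax MSE over all environments at discount $\gamma$.

**Theorem 6.** *Fix the two policies. The following hold for all $n\geq 1$.*

*(a) If $K<\infty$, then for all $\tau$ above a threshold that depends only on the policies,*
$$\tfrac1{4000}\min\{1,K\tau/n\}\le\mathcal M^{\rm avg}_n(\tau)\le 90\min\{1,K\tau/n\}.$$

*(b) If $K<\infty$, then*
$$\tfrac1{4000}\min\{1,K/n\}\le\sup_{\gamma<1}\mathcal M_n(\gamma)\le 3\min\{1,K/n\}.$$

*(c) Let $j$ be the number of states with $\beta_v^-=0$. For $\gamma\in[1/2,1)$, up to constants that depend only on the policies,*
$$\mathcal M_n(\gamma)\asymp\min\{1,(1-\gamma)^{-j}/n\}.$$

*The lower bounds also hold for estimators that are given $w$.*

Part (c) covers deterministic targets. For a fixed pair of policies, the curse of horizon is polynomial, and its degree can be read from their supports.

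We now return to the average reward case. Among weights that remember one exit per state, (2) is the only choice.

**Theorem 7.** *Fix the state space and the policies. Let $\Phi$ be a function of $s_0$ and of the last edge taken out of each $v\ne s_0$. Suppose that, for every strictly positive $T$, the stationary conditional mean $\mathbb E[\Phi|s_0=s]$ is proportional to $w(s)$. Then $\Phi$ is a constant multiple of $\prod_{v\ne s_0}\beta(A_0(v)|v)$.*

In a benign environment, this weight can be far more variable than $w$. On the circle, $w\equiv1$ while $K$ is exponential in $S$. A longer memory closes this gap and preserves (3). For $v\ne s_0$ and an edge $e$ out of $v$, let $\hat p_m(e)$ be the frequency of $e$ among the last $m$ edges taken out of $v$. Define
$$W^{(m)}=\beta(a_0|s_0)\,\frac{Z(s_0;\beta\hat p_m)}{Z(s_0;\hat p_m)}.$$
The fraction is a ratio of two determinants, and $W^{(1)}=W_0$.

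**Theorem 8.** *Every $W^{(m)}$ satisfies (3) with the same constant $c$, and $\mathbb E[(W^{(m)})^2]$ is nonincreasing in $m$. Let $M$ be the number of edges and $p_*=\min_ep_{\pi_0}(e)$. If $K<\infty$, $0<\epsilon<1$ and $m\ge 2S/(\epsilon p_*)$, then*
$$\mathbb E\big[(W^{(m)}/c)^2\big]\le\frac{\mathbb E[w(s_0)^2\beta(a_0|s_0)^2]}{(1-\epsilon)^4}+2MK^2\exp\Big(-\frac{(m-1)\epsilon^2p_*^2}{2S^2}\Big).$$

The memory needed depends on $K$ only through $\log K$. On the circle with $\rho$ fixed, $m=O(S^3)$ brings the second moment within a constant factor of that of the true stationary weight.

## 4 Related Work

Following [1] and Hallak and Mannor [8], stationary ratios have been learned by saddle-point and fixed-point methods [9, 10]. Recent work of van der Laan and Kallus [11] does so without Bellman completeness. These methods can handle continuous states, and they require a class that approximates the ratio. The view of $w$ as a conditional expectation of the trajectory weight appears in [1] and is examined by Liu, Bacon and Brunskill [12].

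Several estimators delete factors from the trajectory weight. Keeping only the most recent time steps [13, 14] introduces a bias that depends on mixing. Shen et al. [15] delete the factors at states where the action does not affect the value, which requires identifying those states. Our rule is exact and needs no such knowledge. When $|D|=1$, it reduces to regenerative importance sampling [16]. Overwriting on a revisit also resembles replacing eligibility traces [17].

Li, Munos and Szepesvári [18] studied the minimax risk for a fixed pair of policies in bandits, and showed that exponential dependence on a finite horizon can be unavoidable. Our lower bounds adapt the familiar chain constructions to an arbitrary pair of policies. Kallus and Uehara [19] give asymptotic efficiency bounds in terms of $w$. Ren et al. [20] obtain a nearly horizon-free squared error $\tilde O(1/(nd_{\min}))$, where $d_{\min}$ is the smallest visitation probability. These bounds can be much smaller than ours in a given environment. However, $d_{\min}$ can be arbitrarily small for a fixed pair of policies. Corollary 4 holds at every sample size, with no such quantity and no dependence on the number of other states.

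The law of the last-exit tree is due to Anantharam and Tsoucas [2], Broder [3] and Aldous [4]. Lemma 9 extends their argument to several exits per state, in the spirit of the stacks of Propp and Wilson [21]. Multiplicative perturbation bounds for stationary distributions, of the type $w\le K$, are also classical [22]. The replay is a variant of the evaluator of Mandel et al. [7], and its exactness is the standard rejection argument. To our knowledge, the weight (2), the exact cost $K_\gamma$ and the minimax rates of Theorem 6 are new.

## 5 Conclusions

Infinite-horizon importance sampling is possible without learning a density ratio. One action ratio per state gives an exact weight, and the resulting product over states determines the worst-case cost of off-policy data.

Our results are theoretical, and they require finitely many decision states that can be recognized when revisited. The constant $K$ is typically exponential in their number. By Theorem 6, avoiding this cost requires assumptions on the environment. We do not know whether some estimator attains the rate in Theorem 6(a) with the cover time replaced by the behavior policy's mixing time.

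## Appendix A: The Law of the Last Exits

Let the behavior chain be irreducible and stationary, and fix $m\ge1$. Just before step $0$, list the last $m$ edges taken out of each $v\ne s_0$, and the last $m-1$ edges taken out of $s_0$. Call a state $s$ together with such lists $\ell$ *admissible* if the newest edges of the states $v\ne s$ form a tree rooted at $s$.

**Lemma 9.** *The state and lists are almost surely admissible. An admissible pair $(s,\ell)$ has probability $Z_{\pi_0}^{-1}\prod_{e\in\ell}p_{\pi_0}(e)$, where edges are counted with multiplicity.*

*Proof.* The formula has total mass one, since the entries outside the tree are unconstrained.

The pair $(s,\ell)$ evolves as follows. Draw an edge $e$ from $s$ to $s'$, make it the newest entry of the list of $s$, and delete the oldest entry of the list of $s'$. Adding $e$ to the tree creates exactly one cycle, which passes through $s'$. The new tree omits the edge out of $s'$, so admissibility is preserved.

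Fix an admissible $(s',\ell')$. The transitions into it correspond one-to-one to the edges $f$ out of $s'$. To see this, restore $f$ as the oldest entry at $s'$. The newest edges of all the lists then contain exactly one cycle, which passes through $s'$. Removing an edge $e$ leaves a tree if and only if $e$ lies on this cycle. Since $e$ must also enter $s'$, it is determined, and so is the predecessor $(s,\ell)$. Moreover,
$$p_{\pi_0}(e)\prod_{e'\in\ell}p_{\pi_0}(e')=p_{\pi_0}(f)\prod_{e'\in\ell'}p_{\pi_0}(e').$$
Summing over $f$ shows that the stated law is invariant.

Start from this law at time $-t$. Its state marginal is invariant, hence equal to $d_{\pi_0}$. With probability tending to one as $t\to\infty$, at least $m$ steps are taken at every state before time $0$. On that event the lists record the true last exits. ∎

## Appendix B: Proofs

**Proof of Theorem 1.** Apply Lemma 9 with $m=1$. Since $\beta=1$ outside $D$ and $\beta p_{\pi_0}=p_\pi$,
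$$\mathbb E\Big[\prod_{v\ne s}\beta(A_0(v)|v)\ \Big|\ s_0=s\Big]=\frac{Z_\pi(s)}{Z_{\pi_0}(s)}.\tag{4}$$
By the tree theorem, the right side is $c\,w(s)$ with $c=Z_\pi/Z_{\pi_0}>0$. The remaining factor of $W_0$ is $\beta(a_0|s_0)$, and $a_0$ is independent of the past given $s_0$. This proves (3). Averaging gives $\mathbb E[W_0]=c$ and $\mathbb E[W_0r_0]=cR_\pi$. ∎

**Proof of Theorem 2.** Put $U_t=W_t/\prod_v\beta_v^+\in[0,1]$. Its stationary mean is $1/\kappa$. Since $c\ge\prod_v\beta_v^-$, we have $\kappa\le K$. Define
$$F_t=U_t(r_t-R_\pi),\qquad G_t=U_t-1/\kappa .$$
By Theorem 1, both have stationary mean zero. Each takes values in an interval of length one that contains zero. Also,
$$(n/\kappa)(\hat R-R_\pi)=\sum_{t<n}F_t-(\hat R-R_\pi)\sum_{t<n}G_t .$$
As $|\hat R-R_\pi|\le1$, it follows that
$$\mathbb E(\hat R-R_\pi)^2\le\frac{2\kappa^2}{n^2}\Big[\mathbb E\Big(\sum_{t<n}F_t\Big)^2+\mathbb E\Big(\sum_{t<n}G_t\Big)^2\Big].\tag{5}$$
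For independent stationary copies, each expectation is at most $n/\kappa$. This gives the second claim.

For one trajectory, let $X_t$ consist of $s_t$ and the factors stored before step $t$. This is a Markov chain. Fix $v_0\in D$, and define a stopping time $\sigma$ in two stages. First wait until the chain reaches $v_0$. Then wait until it has acted, from that time on, at every state of $D$. We have $\mathbb E_x\sigma\le2\tau$. Since every factor has been overwritten, the law $\nu$ of $X_\sigma$ does not depend on the starting point $x$.

Let $H$ be either $F$ or $G$, and put $g_i(x)=\mathbb E_x\sum_{t<i}H_t$. We have
$$\sum_{t<i}H_t-\sum_{t=\sigma}^{\sigma+i-1}H_t=\sum_{t<\sigma}(H_t-H_{t+i}),$$
so the strong Markov property gives $|g_i(x)-\nu g_i|\le2\tau$. The stationary average of $g_i$ is zero, hence $|g_i|\le4\tau$. Using $\tau\ge1$,
$$\mathbb E\Big(\sum_{t<n}H_t\Big)^2=\sum_{t<n}\mathbb E\big[H_t^2+2H_t\,g_{n-t-1}(X_{t+1})\big]\le9\tau\sum_{t<n}\mathbb E|H_t|.$$

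We may assume $n/\kappa\ge4\tau$, since otherwise the claimed bound exceeds one. The bound on $g_n$ for $H=G$ then gives $\sum_{t<n}\mathbb EU_t\le2n/\kappa$. Now $|F_t|\le U_t$ and $|G_t|\le U_t+1/\kappa$. The bracket in (5) is therefore at most $(18+27)\tau n/\kappa$. ∎

**Proof of Theorem 3.** Discard the states that $\pi_0$ cannot reach. This cannot increase $K_\gamma$, whose factors are at least one. Insert a dummy state $o$ between consecutive episodes. The log then becomes an irreducible Markov chain.

*Exactness.* The log visits the cursor's state $s$ infinitely often. At each visit, given the past, the step is marked and has action $a$ with probability $\pi(a|s)/\beta_s^+$. The first marked step at $s$ therefore has action law $\pi(\cdot|s)$. Given that action, its reward, termination and next state follow the environment. By induction, the output is an episode of $\pi$.

*A renewal bound.* Whenever a replay stops, start another with the next episode. The stops form a renewal process with increments distributed as $L$.

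When the cursor arrives at a state, the next logged step is taken at that state. Suppose a replay is unfinished at the end of an episode, with its cursor at $v$. Then at least one step has been taken at $v$ since the cursor arrived, and none of these steps was marked. Hence a replay stops at the end of episode $i$ whenever the latest step at every visited state is marked.

Given the log, this event has probability $\prod_v\beta(A(v)|v)/\beta_v^+$, where the product is over visited states and $A(v)$ is the latest action at $v$. The past of the stationary chain, conditioned on being at $o$, is an infinite sequence of independent episodes. So the mean of this product converges, as $i\to\infty$, to its stationary mean given $s_0=o$. By (4), that mean is
$$\frac{Z_\pi(o)}{Z_{\pi_0}(o)\prod_v\beta_v^+}.$$
The matrix-tree theorem gives $Z_\mu(o)=\det(I-\gamma T_\mu)$. By the elementary renewal theorem, the average probability of a stop converges to $1/\mathbb E[L]$. Therefore
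$$\mathbb E[L]\le\Big(\prod_{v\in D}\beta_v^+\Big)\frac{\det(I-\gamma T_{\pi_0})}{\det(I-\gamma T_\pi)}.\tag{6}$$

*The determinants.* Change $\pi_0$ into $\pi$ one state at a time. Let $\mu$ and $\mu'$ be consecutive policies, which use $\pi_0$ and $\pi$ respectively at $v$ and agree elsewhere. Let $h(a)\in[1-\gamma,1]$ be the probability that, after action $a$ at $v$, the episode ends before returning to $v$. It is the same for $\mu$ and $\mu'$.

The $(v,v)$ entry of $(I-\gamma T_\mu)^{-1}$ is the expected number of visits to $v$ starting from $v$, which is $1/\sum_a\mu(a|v)h(a)$. By Cramer's rule, it is also the $(v,v)$ minor divided by the determinant. That minor is common to $\mu$ and $\mu'$, so
$$\frac{\det(I-\gamma T_\mu)}{\det(I-\gamma T_{\mu'})}=\frac{\sum_a\pi_0(a|v)h(a)}{\sum_a\pi(a|v)h(a)}.$$
A ratio of positive linear functions on a cube is maximized at a vertex. The vertices here are $h=1-\gamma+\gamma\mathbf 1_B$. Multiplying over $v$ and substituting in (6) gives $\mathbb E[L]\le K_\gamma$. ∎

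**Proof of Corollary 4.** If $n<4K_\gamma$, return $1/2$. Otherwise let $m=\lfloor n/(4K_\gamma)\rfloor$ and $\ell=\lfloor\sqrt{nK_\gamma}\rfloor$. Run $m$ replays in succession on fresh episodes. A replay that finishes within $\ell$ episodes scores its last reward. Any other replay is abandoned after $\ell$ episodes and scores $1/2$. Return the average score, or $1/2$ if the log runs out.

On an infinite log the scores are i.i.d. Their average has variance at most $1/(4m)\le2K_\gamma/n$. By Markov's inequality, its bias is at most $\frac12\Pr(L>\ell)\le\frac12\sqrt{K_\gamma/n}$.

Convexity gives $\mathbb E\,e^{\min(L,\ell)/\ell}\le1+(e-1)K_\gamma/\ell$. The probability of needing more than $n$ episodes is thus at most
$$\exp\Big(\frac{(e-1)mK_\gamma-n}{\ell}\Big)\le\exp\Big(-\tfrac12\sqrt{n/K_\gamma}\Big)\le\frac{16K_\gamma}{e^2n}.$$
On that event the squared error is at most $1/4$. The MSE is therefore at most $(2+\frac14+4e^{-2})K_\gamma/n\le3K_\gamma/n$. ∎

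For the lower bounds, write $D=\{v_1,\dots,v_k\}$. Let $a_i^+$ and $a_i^-$ be actions attaining $\beta_{v_i}^+$ and $\beta_{v_i}^-$. They are distinct, because the policies differ at $v_i$.

**Proof of Theorem 5.** Let $B_i$ attain the maximum in (1) at $v_i$. Add absorbing states $z$ and $v_{k+1}=u$, and start at $v_1$. At $v_i$, action $a_i^+$ leads to $v_{i+1}$ with probability $\epsilon$. In all remaining cases, an action in $B_i$ leads to $z$ and an action outside $B_i$ stays at $v_i$. An episode of $\mu$ reaches $u$ with probability
$$q_\mu=\prod_{i=1}^k\frac{\gamma\epsilon\,\mu(a_i^+|v_i)}{1-\gamma+\gamma\mu(B_i|v_i)+O(\epsilon)}.$$
Thus $q_\pi/q_{\pi_0}\to K_\gamma$ as $\epsilon\to0$.

Let the reward be $\theta\in\{0,1\}$ at $u$ and zero elsewhere, so that $R_\pi=\theta q_\pi$. When $\theta=0$, a nonnegative unbiased estimate is zero almost surely. The two environments produce identical data until $u$ is visited. So when $\theta=1$, the estimate is zero unless one of the episodes read visits $u$. The estimate is at most one, and Wald's identity gives
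$$q_\pi\le\Pr(\text{some episode read visits }u)\le q_{\pi_0}\,\mathbb E[L].$$
Let $\epsilon\to0$. ∎

**Lemma 10.** *Suppose an environment has a non-initial state $u\notin D$ with $d_\pi(u)\ge q$. Suppose the expected number of logged transitions into $u$ from other states is at most $N$. Then there are two environments, with the same $w$ and with the original cover time, on one of which any given estimator has MSE at least $q^2\min\{1,1/N\}/128$.*

*Proof.* Split $u$ into copies $u_0$ and $u_1$, each with the holding and exit probabilities of $u$. The reward is one at $u_1$ and zero elsewhere. Each entry goes to $u_1$ with probability $\frac12+\delta$ in one environment and $\frac12-\delta$ in the other. Both copies have the ratio $w(u)$ in both environments. The two values differ by at least $2\delta q$.

Take $\delta^2=\min\{1,1/N\}/32$. By the chain rule, the Kullback–Leibler divergence between the two data laws is at most
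$$2\delta N\log\frac{1+2\delta}{1-2\delta}\le16\delta^2N\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $\frac12$. In one of the two environments, the error is therefore at least $\delta q$ with probability at least $\frac14$. ∎

**Proof of Theorem 6.** The upper bounds follow from Theorem 2 and Corollary 4. For (c), note that the factor of $K_\gamma$ at $v$ is at most both $\beta_v^+/\beta_v^-$ and $\beta_v^+/(1-\gamma)$. All the lower bounds will come from Lemma 10, so they hold even when $w$ is given.

For (a) and (b), form the line $x,v_1,\dots,v_k,y$. At $v_i$, action $a_i^+$ moves right, action $a_i^-$ moves left, and other actions stay. The end states move inward. Let $t_0$ be the cover time of this line, and put
$$\Lambda_\mu=\prod_{i=1}^k\frac{\mu(a_i^+|v_i)}{\mu(a_i^-|v_i)},\qquad\text{so that}\quad\Lambda_\pi/\Lambda_{\pi_0}=K.$$
Now attach a state $z$ to $x$ and a state $u$ to $y$. From $x$, move to $z$ with probability $\eta_x/(1+\eta_x)$, and inward otherwise. From $y$, move to $u$ with probability $\eta_y/(1+\eta_y)$, and inward otherwise. Choose $\eta_y=\eta_x/\Lambda_\pi$, with both at most $1/t_0$.

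*(a)* Let $z$ and $u$ return to $x$ and $y$, respectively, with probability $1/h$, and stay otherwise. Take $h=\tau/3$ and start at $z$. Detailed balance gives
$$d_\mu(u)/d_\mu(z)=\Lambda_\mu/\Lambda_\pi,$$
which is $1$ under $\pi$ and $1/K$ under $\pi_0$. The stationary mass of the line tends to zero as $h\to\infty$, so $d_\pi(u)\ge1/3$ for large $h$.

The attached states lengthen each step of the original line by at most $(h+1)/t_0$ in expectation. An initial stay at $z$ or $u$ has mean length $h$. The cover time is thus at most $h+t_0+(h+1)$, which is at most $\tau$ for $h\ge t_0+1$.

Starting from $z$, the law of $s_t$ is pointwise at most $d_{\pi_0}/d_{\pi_0}(z)$. The stationary rate of entries into $u$ is $d_{\pi_0}(u)/h$. So each step enters $u$ with probability at most $1/(Kh)$. Apply Lemma 10 with $q=1/3$ and $N=3n/(K\tau)$.

*(b)* Make $z$ and $u$ absorbing, and start at $x$. Without termination, the gambler's ruin formula for a birth–death chain gives
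$$\Pr\nolimits_\mu(\text{reach }u)=\frac1{1+\eta_x\varrho_\mu+\Lambda_\pi/\Lambda_\mu}.$$
Here $\varrho_\mu$ is the resistance of the line from $x$ to $y$ when its first edge has conductance one, and it does not depend on $\eta_x$. This probability is at most $1/K$ under $\pi_0$. For small $\eta_x$, it exceeds $1/3$ under $\pi$, so $d_\pi(u)\ge1/3$ when $\gamma$ is close to one. Apply Lemma 10 with $q=1/3$ and $N=n/K$.

*(c)* Place the $j$ states with $\beta_v^-=0$ in a row, followed by an absorbing state $u$. A new initial state leads to the first of these $j+1$ states. The other decision states are unreachable. At each decision state $v$ in the row, the actions in $B_v=\{a:\pi(a|v)=0\}$ lead to an absorbing state $z$. Every other action advances with probability $1-\gamma$ and stays otherwise.

A target episode passes $v$ with probability $\gamma(1-\gamma)/(1-\gamma^2)\ge1/3$. A behavior episode passes it with probability at most $(1-\gamma)/\pi_0(B_v|v)$. Apply Lemma 10 with
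$$q=3^{-j}/2,\qquad N=n(1-\gamma)^j\Big/\prod_{v:\,\beta_v^-=0}\pi_0(B_v|v).\qquad∎$$

**Proof of Theorem 7.** Write
$$N_s=\sum_{F\text{ rooted at }s}\Phi(s,F)\prod_{e\in F}p_{\pi_0}(e).$$
Both $N_s$ and $Z_\pi(s)$ are polynomials in the variables $T(v'|v,a)$ with $v'\ne v$, and these variables range over an open set. By Lemma 9, the hypothesis says that the rational function $N_s/Z_\pi(s)$ is the same for every $s$.

A tree rooted at $s$ has no edge out of $s$, so this function does not depend on the variables with $v=s$. As this holds for every $s$, the function is a constant $\lambda$. Distinct trees give distinct monomials. Comparing coefficients in $N_s=\lambda Z_\pi(s)$ yields $\Phi(s,F)=\lambda\prod_{(v,a,v')\in F}\beta(a|v)$. ∎

**Proof of Theorem 8.** Condition on $s_0$, $a_0$ and $\hat p_m$. By Lemma 9, all admissible orderings of the lists are equally likely. The number of orderings of one list that have $e$ as the newest entry is proportional to $\hat p_m(e)$. The last-exit tree therefore equals $F$ with conditional probability $\prod_{e\in F}\hat p_m(e)/Z(s_0;\hat p_m)$. Hence
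$$W^{(m)}=\mathbb E[W_0\mid s_0,a_0,\hat p_m].$$
This gives (3), and also $W^{(m)}/c\le K$.

By Lemma 9 with $m+1$ in place of $m$, the conditional law is unchanged if we also reveal the $(m+1)$-st newest edge at each $v\ne s_0$. These data determine $\hat p_{m+1}$. So $W^{(m+1)}$ is a conditional expectation of $W^{(m)}$, and Jensen's inequality gives monotonicity.

Given $s_0$, the $m-1$ older edges at each $v\neq s_0$ are i.i.d. with law $p_{\pi_0}$. The newest edge changes each frequency by at most $1/m\le\epsilon p_*/(2S)$. By Hoeffding's inequality and a union bound, all the ratios $\hat p_m(e)/p_{\pi_0}(e)$ lie in $[1-\epsilon/S,\,1+\epsilon/S]$, except on an event of probability at most
$$2M\exp\Big(-\frac{(m-1)\epsilon^2p_*^2}{2S^2}\Big).$$

A tree has fewer than $S$ edges. Outside the exceptional event, we therefore have
$$Z(s_0;\beta\hat p_m)\le\frac{Z_\pi(s_0)}{1-\epsilon},\qquad Z(s_0;\hat p_m)\ge(1-\epsilon)Z_{\pi_0}(s_0).$$
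It follows that $W^{(m)}/c\le(1-\epsilon)^{-2}w(s_0)\beta(a_0|s_0)$ there. On the exceptional event, use $W^{(m)}/c\le K$. Squaring and taking expectations completes the proof. ∎
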